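# A Stochastic Accelerated Primal-Dual Algorithm with Coupling-Free Round Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex strongly concave (SCSC) saddle-point problems $\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y)$ with unbiased gradient estimates of bounded variance. In the worst case, the stochastic accelerated primal-dual (SAPD) method needs a number of sequential steps that grows linearly with the coupling constant, however large its mini-batches are. We show that this dependence disappears when the gradients in a batch may be evaluated at different points.

Suppose that $f$ is globally smooth in each block separately, with condition numbers $\kappa_x,\kappa_y$, and let $d=d_x+d_y$. For arbitrary nonlinear coupling, our randomized method reaches weighted squared distance $\epsilon$ with high probability in $\mathcal O(\sqrt{\kappa_x\kappa_y}\,\log(d\kappa_x\kappa_y)\log(1/\epsilon))$ rounds of oracle calls. If the two blocks have equal smoothness constants or equal condition numbers, its variance term has the same order as that of SAPD.

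The round bound is optimal, including the factor $\log d$, when $\kappa_x,\kappa_y\ge2$, the dimension $d_x=d_y$ is polynomially large in $\kappa_x,\kappa_y,1/\epsilon$, and a round contains at most $\exp(d^{1/10})$ calls. With the same budget, deterministic first-order methods need $\Omega(d^{1/5})$ rounds already for $\kappa_x=\kappa_y=2$ and constant accuracy. On that class, randomization therefore gives an exponential saving.

## 1 Introduction

Robust learning, adversarial training and Lagrangian formulations of constrained estimation all lead to saddle-point (SP) problems

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y),\tag{1}$$

in which gradients are estimated from samples. In the SCSC case the difficulty of (1) is usually described by three condition numbers. Two of them, $\kappa_x$ and $\kappa_y$, belong to the individual blocks. The third, $\kappa_{yx}$, measures how strongly the blocks are coupled, and it can be arbitrarily larger than the other two.

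The complexity of SAPD [2] has a *bias term* $(\kappa_x+\kappa_{yx}+\kappa_y)\log(1/\epsilon)$ and a *variance term* proportional to $1/\epsilon$. Mini-batching spreads the variance term over parallel workers, but leaves the bias term sequential. For methods that move in the span of past gradients, the factor $\kappa_{yx}$ is necessary even without noise [3]. It is accordingly present in the accelerated bounds of [4, 5, 6, 7]; see [8, 9] for recent work on the total number of calls under nonlinear coupling. Second-order methods [10, 11] avoid it at the price of a power of the Lipschitz constant of the Hessian.

Parallel workers could instead query *different* points. If the coupling is bilinear, one such round reveals its matrix. For nonlinear problems the known evidence is discouraging. Polynomially many queries per round give essentially no gain in high-dimensional convex minimization [12, 13], and the speedups known for nonsmooth minimization still need a power of $d$ rounds [14].

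Our starting point is the work of Can, Gürbüzbalaban and Aybat [1]. They show that the stationary bias of SAPD is governed by the tensor $\nabla^3f$, and they cancel its leading term by extrapolation. This raises the question of how much nonlinearity the coupling can contribute. Every entry of $\nabla^3 f$ involves two $x$-derivatives or two $y$-derivatives, so it is a derivative of a *diagonal* block of the Hessian. A quantitative form of this observation shows that a strong coupling must be almost bilinear. One round of queries can then learn it well enough to remove $\kappa_{yx}$ from the number of rounds.

**Contributions.** We assume global strong convexity, strong concavity and smoothness in each block separately. We count oracle calls and rounds, and we do not count arithmetic.

- In Lemma 2 and Proposition 3, we bound the nonlinearity of $\nabla f$ without reference to the coupling. On any ball, subtracting a suitable bilinear form leaves a coupling of size $\sqrt{L_{xx}L_{yy}}$ times a logarithm, up to a small additive error.
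- In Theorem 6, we give a randomized method that uses stochastic gradients only and needs $\mathcal O(\sqrt{\kappa_x\kappa_y}\log(d\kappa_x\kappa_y)\log(1/\epsilon))$ rounds. It requires no coupling bound and no higher derivatives.
- In Corollary 7, we treat exact gradients and a Lipschitz Hessian. One mixed-Hessian evaluation then removes $\kappa_{yx}$ from the *sequential* complexity. The bound is dimension-free and logarithmic in the Hessian's Lipschitz constant.
- In Theorem 8, we prove a matching lower bound. For $\kappa_x,\kappa_y\ge2$, $\kappa_{yx}\ge\sqrt{\kappa_x\kappa_y}$, polynomially large $d_x=d_y$ and at most $\exp(d^{1/10})$ exact queries per round, the optimal number of rounds is
$$\Theta\big(\min\{\kappa_{yx},\ \sqrt{\kappa_x\kappa_y}\,\log d\}\,\log(1/\epsilon)\big).$$
- In Theorem 9, we show that deterministic first-order methods with this budget need $\Omega(d^{1/5})$ rounds to halve the error when $\kappa_x=\kappa_y=2$. Our method needs $\mathcal O(\log d)$.

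The rigidity estimates have classical ancestors. They rest on the identity behind Korn's inequality, and on the principle that bounded strain permits only logarithmic variation of rotation [15, 16]. Matoušková [17] and Kalton [18] found a sharp factor $\log d$ for approximate isometries of a ball, and Proposition 3 is an infinitesimal analogue of Kalton's bound. Our contribution is to turn this phenomenon into upper and lower complexity bounds, which to our knowledge are new.

**Notations.** We write $z=(x,y)$ and $d=d_x+d_y$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $\Pi_C$ is the projection onto $C$. We set $F\triangleq(\nabla_xf,-\nabla_yf)$ and denote its Jacobian by $DF$. For $B\in\mathbb R^{d_y\times d_x}$, let
$$S_Bz\triangleq(B^\top y,-Bx),\qquad G_B\triangleq F-S_B .$$
Constants hidden in $\mathcal O,\Omega,\Theta$ are absolute.

## 2 Preliminaries and Background

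**Assumption 1.** The function $f$ is continuously differentiable on $\mathbb R^d$. For every $y$, $f(\cdot,y)$ is $\mu_x$-strongly convex and $L_{xx}$-smooth. For every $x$, $-f(x,\cdot)$ is $\mu_y$-strongly convex and $L_{yy}$-smooth. Here $\mu_x,\mu_y>0$.

**Assumption 2.** A call at $z$ uses a fresh independent sample. It returns unbiased estimates $\tilde\nabla_xf(z)$ and $\tilde\nabla_yf(z)$, each with mean squared error at most $\delta^2$.

Problem (1) has a unique solution $z_*$. We measure accuracy by
$$\mathcal D(z)\triangleq\mu_x\|x-x_*\|^2+\mu_y\|y-y_*\|^2 .$$
Algorithms are given the constants above, a point $z_{\rm in}$, and a bound $\Delta_0\ge\mathcal D(z_{\rm in})$. Let $L_{yx}\in[0,\infty]$ be a Lipschitz constant of $\nabla_yf$ in $x$, and put
$$\kappa_x\triangleq\frac{L_{xx}}{\mu_x},\qquad\kappa_y\triangleq\frac{L_{yy}}{\mu_y},\qquad\kappa_{yx}\triangleq\frac{L_{yx}}{\sqrt{\mu_x\mu_y}},\qquad\bar\kappa\triangleq\max\{\kappa_x,\kappa_y\}.$$

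**SAPD algorithm.** With stepsizes $\tau,\sigma$ and momentum $\theta$, SAPD iterates
$$y_{k+1}=y_k+\sigma\big[(1+\theta)\tilde\nabla_yf(z_k)-\theta\tilde\nabla_yf(z_{k-1})\big],\qquad x_{k+1}=x_k-\tau\tilde\nabla_xf(x_k,y_{k+1}).\tag{2}$$
The following guarantee is our benchmark.

**Theorem 1** ([2]). *Under Assumptions 1 and 2 with $L_{yx}<\infty$, suitably tuned SAPD achieves $\mathbb E\,\mathcal D(z_N)\le\epsilon$ with*
$$N=\mathcal O\Big(\Big[\kappa_x+\kappa_{yx}+\kappa_y+\Big(\frac1{\mu_x}+\frac1{\mu_y}\Big)\frac{\delta^2}{\epsilon}\Big]\log\frac{\Delta_0}\epsilon\Big).$$
*Restarts remove the logarithm from the variance term.*

**Rounds.** In one round, an algorithm submits finitely many points of $\mathbb R^d$ and receives all the answers. The points may depend on earlier rounds and on internal randomness.

**Normalization.** The substitution $(x,y)\mapsto(\sqrt{L_{xx}}\,x,\sqrt{L_{yy}}\,y)$ preserves $\mathcal D$ and all condition numbers. We may also exchange the players. Unless stated otherwise, we therefore assume
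$$L_{xx}=L_{yy}=1,\qquad 1/\bar\kappa=\mu_x\le\mu_y\le1 .$$
In these coordinates, one call estimates $F$ with variance at most $\nu^2\triangleq\delta^2(1/L_{xx}+1/L_{yy})$, where the right side uses the original constants.

Adding the curvature inequalities for the two blocks gives, for all $z$ and $z'=(x',y')$,
$$\frac{\mu_x}2\|x-x'\|^2+\frac{\mu_y}2\|y-y'\|^2\le\langle F(z),z-z'\rangle-f(x,y')+f(x',y)\le\frac12\|z-z'\|^2.\tag{3}$$
Exchanging $z$ and $z'$ and adding yields
$$\mu_x\|z-z'\|^2\le\langle F(z)-F(z'),z-z'\rangle\le\|z-z'\|^2.\tag{4}$$
The coupling constant appears on neither side of (4).

## 3 Frozen-Coupling Accelerated Primal-Dual Method

We first quantify how far $F$ can be from an affine map. All proofs are in the appendix.

**Lemma 2.** *Under Assumption 1, every square-integrable random vector $Z$ satisfies*
$$\|\mathbb EF(Z)-F(\mathbb EZ)\|\le2\big(\mathbb E\|Z-\mathbb EZ\|^2\big)^{1/2}.$$

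**Remark 1.** Suppose that the chain (2) is stationary, with finite second moments and mean $\bar z$. Then $\mathbb E\nabla_yf(x_k,y_k)=0$ and $\mathbb E\nabla_xf(x_k,y_{k+1})=0$. Both arguments have mean $\bar z$, so Lemma 2 gives, in the original units,
$$\max\Big\{\frac{\|\nabla_xf(\bar z)\|^2}{L_{xx}},\frac{\|\nabla_yf(\bar z)\|^2}{L_{yy}}\Big\}\le4\bar\kappa\,\mathbb E\,\mathcal D(z_k).$$
This is weaker as $\theta\to1$ than the expansion in [1], but it involves neither $\nabla^3f$ nor the coupling.

Define $\omega(s)\triangleq13+4\log_2(1+s)$. For $\rho>0$ and $g\sim\mathcal N(0,I_d)$, let
$$f_\rho(z)\triangleq\mathbb Ef(z+\rho g),\qquad B_\rho\triangleq\nabla^2_{yx}f_\rho ,$$
and let $F_\rho$ be the operator associated with $f_\rho$.

**Proposition 3.** *Suppose Assumption 1 holds.*

*(i) If $\nabla^2f$ is $M$-Lipschitz, then $\|\nabla^2f(z)-\nabla^2f(z')\|\le\omega(M\|z-z'\|)$ for all $z,z'$.*

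*(ii) Without any further smoothness, fix $z_0$ and $R,r>0$. Set $\rho=r/(4\sqrt d)$ and $\omega_*=\omega(12\sqrt d\,R/r)$. Then $\|F_\rho-F\|\le r/2$ everywhere. For all $z,z'$ within distance $R$ of $z_0$ and every matrix $B$, we have $\|B_\rho(z)-B_\rho(z_0)\|\le\omega_*$ and*
$$\|G_B(z)-G_B(z')\|\le\big(1+\omega_*+\|B-B_\rho(z_0)\|\big)\|z-z'\|+r.\tag{5}$$

Our method, FC-APD, estimates $B_\rho(z_0)$, freezes the estimate, and treats the resulting bilinear term implicitly. Its inner loop is Tseng's splitting [19], analyzed with noise as in [20]. Its outer loop is an accelerated proximal scheme [21] that uses strong concavity to pay for dual warm starts, an idea we take from Lan and Li [7].

A *run* receives a point $z_0=(x_0,y_0)$ and a number $\Delta>0$. Let $X$ be the ball of radius $\sqrt{\Delta/\mu_x}$ about $x_0$, let $Y$ be the ball of radius $\sqrt{\Delta/\mu_y}$ about $y_0$, and put $\mathcal Z=X\times Y$. The parameters are
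$$\Lambda=210+24\log_2(d\bar\kappa),\qquad\lambda=\frac{\mu_y}{24},\qquad T=\Big\lceil\frac{2\Lambda}\lambda\Big\rceil,\qquad\gamma=\frac1{\lambda T},$$
$$K=\Big\lceil80\sqrt{\mu_y/\mu_x}\Big\rceil,\qquad r=\frac1{80}\sqrt{\frac\Delta{K\gamma}},\qquad b=1+\Big\lfloor\frac{\nu^2}{r^2}\Big\rfloor .$$

**Step 1 (one probing round).** Let $h=dr$ and $m=\lceil4\log(20d)\rceil$. For $i\le d_x$ and $j\le m$, draw $U_{ij}$ independently and uniformly from $[-h,h]^{d_x}$. Obtain $U_{ij}^\pm$ by replacing its $i$-th coordinate with $\pm h$. Define the $i$-th column of $B$ by
$$Be_i=\frac1{2hm}\sum_{j=1}^m\Big[\tilde\nabla_yf(x_0+U_{ij}^+,y_0)-\tilde\nabla_yf(x_0+U^-_{ij},y_0)\Big],$$
where each gradient is an average of $\lceil b/d\rceil$ calls.

**Step 2 ($2KT$ rounds).** Let $\tilde G(z)$ be the average of $b$ estimates of $F(z)$, minus $S_Bz$. Set $v_0=x_0$. For $k=1,\dots,K$, put
$$a_k=\frac2{k+1},\qquad c_k=(1-a_k)x_{k-1}+a_kv_{k-1},\qquad z^0=(c_k,y_{k-1}).$$
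For $t=0,\dots,T-1$, compute
$$w^t=\Pi_{\mathcal Z}\big(z^t-\gamma\tilde G(z^t)-\gamma S_Bw^t\big),\qquad z^{t+1}=\Pi_{\mathcal Z}\big(w^t-\gamma[\tilde G(w^t)-\tilde G(z^t)]\big),\tag{6}$$
using the same estimate $\tilde G(z^t)$ in both equations. Let $x_k^+$ be the primal part of $z^T$, and set
$$z_k=(x_k,y_k)=\frac1T\sum_{t=0}^{T-1}w^t,\qquad v_k=\Pi_X\Big(v_{k-1}+\frac{x_k^+-c_k}{a_k}\Big).$$
The run returns $z_K$. The first equation in (6) is implicit. It defines $w^t$ as the saddle point on $\mathcal Z$ of a known SCSC quadratic, so solving it takes no oracle calls.

**Lemma 4.** *Under Assumptions 1 and 2, with probability at least $0.9$ the matrix of Step 1 satisfies*
$$\|G_B(z)-G_B(z')\|\le\Lambda\|z-z'\|+r\qquad\text{for all }z,z'\in\mathcal Z.\tag{7}$$

**Lemma 5.** *Suppose Assumptions 1 and 2 hold and $\mathcal D(z_0)\le\Delta$. If Step 2 is run with any $\Lambda\ge1$ and any fixed $B$ satisfying (7), then $\mathbb E\,\mathcal D(z_K)\le\Delta/200$.*

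The full method has $n=\lceil\log_2(\Delta_0/\epsilon)\rceil$ stages and a confidence parameter $p$. Stage $s$ performs $\lceil6\log(2(n-s+1)^2/p)\rceil$ independent runs in parallel from the current point, with $\Delta=2^{1-s}\Delta_0$. It then moves to an output that lies within $2\sqrt{\Delta/18}$ of more than half of the outputs, in the norm that defines $\mathcal D$. If there is none, it stays in place. This selection rule is due to Nemirovski and Yudin [22].

**Theorem 6.** *Suppose Assumptions 1 and 2 hold, $0<\epsilon\le\Delta_0/2$ and $0<p\le1/2$. With probability at least $1-p$, FC-APD returns $\hat z$ with $\mathcal D(\hat z)\le\epsilon$. It uses*
$$N=\mathcal O\Big(\sqrt{\kappa_x\kappa_y}\,\log(d\bar\kappa)\,\log\frac{\Delta_0}\epsilon\Big)$$
*rounds. In the original units, its total number of oracle calls is*
$$\mathcal O\Big((N+nd\log d)\log\frac np+\bar\kappa\Big(\frac1{L_{xx}}+\frac1{L_{yy}}\Big)\frac{\delta^2}\epsilon\log\frac1p\Big).$$

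Neither bound involves $L_{yx}$, which may be infinite. If $L_{xx}=L_{yy}$ or $\kappa_x=\kappa_y$, then for fixed $p$ the variance term is $\mathcal O((1/\mu_x+1/\mu_y)\delta^2/\epsilon)$, as for restarted SAPD. This variance term is always available: one can enlarge a smoothness constant until $\kappa_x=\kappa_y$, which replaces $\sqrt{\kappa_x\kappa_y}$ by $\bar\kappa$ in $N$.

With bounded third derivatives, as assumed in [1], a single mixed Hessian can replace all the probing.

**Corollary 7.** *Suppose Assumption 1 holds, gradients are exact, and $\nabla^2f$ is $M$-Lipschitz in the normalized coordinates, with $M$ known. For $\epsilon\le\Delta_0/2$, a deterministic method finds $\hat z$ with $\mathcal D(\hat z)\le\epsilon$ using the single matrix $\nabla^2_{yx}f(z_{\rm in})$ and*
$$\mathcal O\Big(\sqrt{\kappa_x\kappa_y}\,\log\big(2+M\sqrt{\bar\kappa\Delta_0}\big)\log\frac{\Delta_0}\epsilon\Big)$$
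*gradient evaluations.*

## 4 Lower Bounds

In this section $d_x=d_y$, $z_{\rm in}=0$, and the oracle is exact. Each round may contain up to $\exp(d^{1/10})$ queries, placed anywhere in $\mathbb R^d$.

**Theorem 8.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, and fix problem constants such that*
$$\kappa_x,\kappa_y\ge2,\qquad\sqrt{\kappa_x\kappa_y}\le\kappa_{yx}\le\infty,\qquad4\le\Delta_0/\epsilon\le d^{1/20}/\bar\kappa .$$
*Consider a randomized $N$-round algorithm whose queries return $f$ and all of its derivatives. Suppose it achieves $\mathcal D(\hat z)\le\epsilon$ with probability at least $1/2$ on every $f\in\mathcal C^\infty$ that satisfies Assumption 1, has coupling at most $L_{yx}$, and has $\mathcal D(0)\le\Delta_0$. Then*
$$N\ge c\,\min\big\{\kappa_{yx},\ \sqrt{\kappa_x\kappa_y}\,\log d\big\}\log\frac{\Delta_0}\epsilon .$$

Both branches of the minimum are attained in this regime. The second is Theorem 6, whose rounds contain $\mathcal O(d\log d\,\log(n/p))$ queries when $\delta=0$. The first is known [6, 7]. It also follows from Lemma 5 with $B=0$ and $\Lambda=1+\kappa_{yx}/\sqrt{\kappa_x\kappa_y}$, which is a Lipschitz constant of $F$.

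The proof hides a chain in random directions, as in [12, 13]. A link with bounded block curvature can vanish near the origin and still gain one unit of coupling on each dyadic scale. Random directions leave about $\log d$ such scales available.

The random probes in Step 1 cannot be replaced by any deterministic design.

**Theorem 9.** *Let $d$ exceed an absolute constant and let $1\le\alpha\le d^{1/5}$. Consider a deterministic algorithm that uses function values and gradients in at most $\alpha/10$ rounds. Then there is an $f$ satisfying Assumption 1 with*
$$\mu_x=\mu_y=\tfrac23,\qquad L_{xx}=L_{yy}=\tfrac43,\qquad L_{yx}\le3\alpha,$$
*for which $\mathcal D(0)\le1$ and the output has $\mathcal D(\hat z)>1/2$.*

## 5 Conclusion

For globally block-smooth SCSC problems, the coupling beyond $\sqrt{L_{xx}L_{yy}}\log(d\bar\kappa)$ is effectively bilinear, and one round of random queries per stage removes it. This determines the round complexity of strongly coupled problems in the regime of Theorem 8. It also separates randomized from deterministic parallel first-order methods exponentially.

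The results concern oracle complexity. FC-APD stores a $d_y\times d_x$ matrix and solves a quadratic SP problem at each step, and we have not optimized its constants or tested it numerically. Our proofs use block smoothness on the whole space, so they do not cover objectives that have it only on a constraint set, such as the distributionally robust example in [1]. We also do not determine the round complexity when $\kappa_{yx}<\sqrt{\kappa_x\kappa_y}$.

## 6 Appendix

### 6.1 Proof of Lemma 2

We use only (4), which survives translating $z$ and adding a constant to $F$. So assume $\mathbb EZ=0$ and $F(0)=0$. For all $z,u$,
$$\langle F(z),u\rangle+\langle F(u),z\rangle=\langle F(z),z\rangle+\langle F(u),u\rangle-\langle F(z)-F(u),z-u\rangle\le\|z\|^2+\|u\|^2 .$$
Taking $u=\pm e_i$ shows that $F$ grows at most quadratically, so $F(Z)$ is integrable. Taking expectations gives
$$\langle\mathbb EF(Z),u\rangle\le\mathbb E\|Z\|^2+\|u\|^2 .$$
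The choice $u=\frac12\mathbb EF(Z)$ proves the claim. ∎

### 6.2 Proof of Proposition 3

**(i)** Lemma 2, applied to the uniform law on $\{z+u,z-u\}$, gives
$$\|F(z+u)+F(z-u)-2F(z)\|\le4\|u\|.\tag{8}$$
Fix a unit vector $v$ and put $Q_t(z)=(F(z+tv)-F(z))/t$. By the Lipschitz assumption and by (8),
$$\|Q_t(z)-DF(z)v\|\le Mt/2,\qquad\|Q_{2t}(z)-Q_t(z)\|\le2 .$$
Next suppose $\|z-z'\|\le t$, and write
$$t\,(Q_t(z)-Q_t(z'))=[F(z+tv)+F(z')]-[F(z'+tv)+F(z)].$$
The two pairs of points have the same midpoint, and all four points lie within $t$ of it. Hence (8) gives $\|Q_t(z)-Q_t(z')\|\le8$.

We may assume $M>0$. At both $z$ and $z'$, start from $t=1/M$ and double $t$ exactly $j=\lceil\log_2(1+M\|z-z'\|)\rceil$ times. The three estimates yield
$$\|(DF(z)-DF(z'))v\|\le1+4j+8\le\omega(M\|z-z'\|).$$
Since $DF$ and $\nabla^2f$ differ by a fixed orthogonal factor, (i) follows.

**(ii)** As $F$ has polynomial growth, $f_\rho$ is infinitely differentiable. It satisfies Assumption 1 with the same constants as $f$. Lemma 2 gives $\|F_\rho-F\|\le2\rho\sqrt d=r/2$.

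Write $DF_\rho=A_\rho+S_{B_\rho}$. The symmetric part $A_\rho=\mathrm{diag}(\nabla^2_{xx}f_\rho,-\nabla^2_{yy}f_\rho)$ has norm at most $1$. For $0<\rho'<\rho$ and $s=(\rho^2-\rho'^2)^{1/2}$, we have $A_\rho(z)=\mathbb EA_{\rho'}(z+sg)$. Differentiating the Gaussian density gives
$$\partial_wA_\rho(z)=s^{-1}\,\mathbb E\big[\langle g,w\rangle A_{\rho'}(z+sg)\big].$$
Letting $\rho'\to0$ shows that $\|\partial_wA_\rho\|\le1/\rho$ for unit vectors $w$.

By the symmetry of second derivatives,
$$\langle u,\partial_v\partial_wF_\rho\rangle=u^\top(\partial_wA_\rho)v+u^\top(\partial_vA_\rho)w-v^\top(\partial_uA_\rho)w .$$
Thus $DF_\rho$ is $(3/\rho)$-Lipschitz. Part (i) now gives $\|B_\rho(z)-B_\rho(z_0)\|\le\omega(3R/\rho)=\omega_*$ on the ball. There,
$$\|DF_\rho-S_B\|\le1+\omega_*+\|B-B_\rho(z_0)\|.$$
Integrate along $[z,z']$, and replace $F_\rho$ by $F$ at both endpoints, to obtain (5). ∎

### 6.3 Proof of Lemma 4

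The set $\mathcal Z$ lies within $\sqrt{2\bar\kappa\Delta}=80r\sqrt{2\bar\kappa K\gamma}$ of $z_0$. Since $K\le81\sqrt{\bar\kappa}$ and $\gamma\le1/2$, this distance is at most $720\bar\kappa r$. The probing cube lies within $d^{3/2}r$ of $z_0$. We therefore apply Proposition 3(ii) with $R=720d^{3/2}\bar\kappa r$. Then
$$\omega_*\le69+8\log_2(d\bar\kappa),\qquad\text{so}\qquad\Lambda\ge3\omega_*+3 .$$
By (5), it suffices to prove that $\|B-B_\rho(z_0)\|\le2\omega_*+2$ with probability at least $0.9$.

Write $B-B_\rho(z_0)=E_1+E_2+E_3$. Here $E_1$ is the error that would result from using exact gradients of $f_\rho$, the matrix $E_2$ accounts for $\nabla_yf-\nabla_yf_\rho$, and $E_3$ is the oracle noise.

Each column of $E_2$ has norm at most $r/(2h)$, so $\|E_2\|\le1$. Each averaged gradient has variance at most $dr^2$, so
$$\mathbb E\|E_3\|_F^2\le d\cdot\frac{2m\,dr^2}{4h^2m^2}=\frac1{2m}\le\frac1{30}.$$
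Hence $\mathbb P(\|E_3\|>1)\le1/30$.

For $E_1$, let $C(u)=B_\rho(x_0+u,y_0)-B_\rho(z_0)$, so that $\|C\|\le\omega_*$ on the cube. By the fundamental theorem of calculus, $E_1=\frac1m\sum_{i,j}c_{ij}e_i^\top$, where $c_{ij}$ is the conditional expectation of $C(U_{ij})e_i$ given all coordinates of $U_{ij}$ except the $i$-th. In particular $\mathbb EE_1=\mathbb EC(U)$ for $U$ uniform on the cube, and $\|\mathbb EE_1\|\le\omega_*$.

The matrices $Y_{ij}=(c_{ij}-\mathbb Ec_{ij})e_i^\top/m$ are independent and centered, with norm at most $2\omega_*/m$. By Jensen's inequality,
$$\sum_{i,j}\mathbb EY_{ij}Y_{ij}^\top\preceq\frac1m\mathbb E\,C(U)C(U)^\top\preceq\frac{\omega_*^2}mI .$$
The matrix $\sum_{i,j}\mathbb EY_{ij}^\top Y_{ij}$ is diagonal, with entries at most $\omega_*^2/m$.

We use the matrix Bernstein inequality [23, Theorem 1.6]. If independent centered $d_y\times d_x$ matrices have norm at most $L$, and both variance sums have norm at most $V$, then their sum has norm at least $t$ with probability at most $d\exp\big(-\frac{t^2/2}{V+Lt/3}\big)$. With $t=\omega_*$ this gives
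$$\mathbb P(\|E_1\|>2\omega_*)\le de^{-3m/10}\le1/20 .$$
The total failure probability is at most $1/20+1/30<0.1$. ∎

### 6.4 Proof of Lemma 5

Since $\mathcal D(z_0)\le\Delta$, we have $z_*\in\mathcal Z$. All points $z^t,w^t,z_k$ also lie in $\mathcal Z$.

**One inner step.** Let $\xi_t$ and $\xi_t'$ be the errors in $\tilde G(z^t)$ and $\tilde G(w^t)$. They are conditionally centered, with second moments at most $r^2$. Let $z'$ be the point whose projection is $z^{t+1}$. For $u\in\mathcal Z$, the definition of $w^t$ gives
$$\langle w^t-z^t+\gamma\tilde G(z^t)+\gamma S_Bw^t,\ u-w^t\rangle\ge0 .$$
Therefore
$$\begin{aligned}\gamma\langle F(w^t)+\xi'_t,w^t-u\rangle&\le\langle z^t-z',w^t-u\rangle\\&=\tfrac12\big(\|z^t-u\|^2-\|z'-u\|^2+\|z'-w^t\|^2-\|z^t-w^t\|^2\big).\end{aligned}$$
By (7),
$$\|z'-w^t\|^2\le4\gamma^2\big(\Lambda^2\|z^t-w^t\|^2+r^2+\|\xi_t\|^2+\|\xi'_t\|^2\big).$$
Using $2\gamma\Lambda\le1$ and $\|z^{t+1}-u\|\le\|z'-u\|$, we obtain
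$$\langle F(w^t)+\xi_t',w^t-u\rangle\le\frac{\|z^t-u\|^2-\|z^{t+1}-u\|^2}{2\gamma}+2\gamma\big(r^2+\|\xi_t\|^2+\|\xi'_t\|^2\big).\tag{9}$$

**One outer step.** Let $\hat x_k=(1-a_k)x_{k-1}+a_kx_*$, which is determined before the $k$-th inner loop starts. Take $u=(\hat x_k,y)$ with $y\in Y$, and put $\bar\xi=\frac1T\sum_t\xi'_t$. By Young's inequality,
$$\frac1T\sum_t\langle\xi'_t,u-w^t\rangle\le\frac1T\sum_t\langle\xi_t',(\hat x_k,y_{k-1})-w^t\rangle+\frac{\|\bar\xi\|^2}{2\lambda}+\frac\lambda2\|y-y_{k-1}\|^2 .$$
On the right, the first term has mean zero and the second has mean at most $\gamma r^2/2$. Moreover,
$$\|c_k-\hat x_k\|=a_k\|v_{k-1}-x_*\|,\qquad\|x_k^+-\hat x_k\|\ge a_k\|v_k-x_*\| .$$
Set $V_k=\frac\lambda2\|v_k-x_*\|^2$. Average (9) over $t$, and apply (3) and Jensen's inequality. For all $y\in Y$ simultaneously,
$$f(x_k,y)-f(\hat x_k,y_k)+\frac{\mu_y}2\|y-y_k\|^2\le a_k^2(V_{k-1}-V_k)+\lambda\|y-y_{k-1}\|^2+\varepsilon_k,\tag{10}$$
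where $\varepsilon_k$ does not depend on $y$ and $\mathbb E\varepsilon_k\le7\gamma r^2$.

**The potential.** With $f_*=f(z_*)$, define
$$W_k\triangleq\max_{y\in Y}\Big\{f(x_k,y)+\frac{\mu_y}4\|y-y_k\|^2\Big\}-f_* .$$
Taking $y=y_*$ shows that $W_k\ge\mathcal D(z_k)/4\ge0$. In (10), use $\|y-y_{k-1}\|^2\le2\|y-y_k\|^2+2\|y_k-y_{k-1}\|^2$ and $2\lambda\le\mu_y/4$. This gives
$$W_k\le\big[f(\hat x_k,y_k)-f_*+2\lambda\|y_k-y_{k-1}\|^2\big]+a_k^2(V_{k-1}-V_k)+\varepsilon_k.\tag{11}$$

For $k\ge2$ we have $1-a_k\ge1/3$, so $2\lambda\le(1-a_k)\mu_y/4$. By convexity in $x$ and $f(x_*,y_k)\le f_*$, the bracket in (11) is at most $(1-a_k)W_{k-1}$.

For $k=1$ we have $\hat x_1=x_*$ and $f(x_*,y_1)-f_*\le-\frac{\mu_y}2\|y_1-y_*\|^2$. The bracket is then at most $4\lambda\|y_0-y_*\|^2$.

Divide (11) by $a_k^2$, use $(1-a_k)/a_k^2\le1/a_{k-1}^2$, and sum over $k$. Since $\|z_0-z_*\|^2\le\Delta/\mu_x$,
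$$\mathbb EW_K\le\frac{16\lambda\|z_0-z_*\|^2}{K^2}+7K\gamma r^2\le\Big(\frac23+7\Big)\frac\Delta{6400}\le\frac\Delta{800}.$$
Hence $\mathbb E\,\mathcal D(z_K)\le\Delta/200$. ∎

### 6.5 Proofs of Theorem 6 and Corollary 7

**Accuracy.** Suppose a stage starts with $\mathcal D(z_0)\le\Delta$. Call a run successful if $\mathcal D(z_K)\le\Delta/18$. By Lemmas 4 and 5 and Markov's inequality, a run fails with probability at most $0.1+0.09<0.2$.

Write $i=n-s+1$. By Hoeffding's inequality, more than half of the runs in stage $s$ succeed, except with probability $p/(2i^2)$. In that case every successful output is eligible for selection, and every eligible output is within $2\sqrt{\Delta/18}$ of a successful one. The selected point therefore has $\mathcal D\le9\Delta/18=\Delta/2$. Since $\sum_ip/(2i^2)<p$, the accuracy claim follows.

**Cost.** A stage has $1+2KT$ rounds, and
$$KT=\mathcal O\big(\Lambda/\sqrt{\mu_x\mu_y}\big)=\mathcal O\big(\Lambda\sqrt{\kappa_x\kappa_y}\big).$$
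A run makes at most $2m(b+d)+2KTb$ calls. We have $m\le T$ and $KT/r^2=6400K^2/(\lambda\Delta)=\mathcal O(\bar\kappa/\Delta)$, so this number is
$$\mathcal O\big(KT+d\log d+\bar\kappa\nu^2/\Delta\big).$$
Stage $s$ has $\Delta\ge2^{i-1}\epsilon$ and $\mathcal O(\log(2i^2/p))$ runs. Summing over $i=1,\dots,n$ proves Theorem 6. ∎

For Corollary 7, skip Step 1 and perform one run per stage, with
$$B=\nabla^2_{yx}f(z_{\rm in}),\qquad\Lambda=1+\omega\big(4M\sqrt{\bar\kappa\Delta_0}\big).$$
If a stage starts with $\mathcal D(z_0)\le\Delta\le\Delta_0$, its set $\mathcal Z$ lies within $4\sqrt{\bar\kappa\Delta_0}$ of $z_{\rm in}$. Proposition 3(i) then gives $\|DF-S_B\|\le\Lambda$ on $\mathcal Z$, so (7) holds. The run is deterministic with $b=1$, and Lemma 5 gives $\mathcal D(z_K)\le\Delta/2$. Induction over the stages completes the proof. ∎

### 6.6 Proof of Theorem 8

In this subsection and the next, $o(\cdot)$ refers to $d\to\infty$, uniformly over the admissible parameters. Put $\eta=d^{-3/7}$. If $u$ is uniform on the unit sphere of a subspace of dimension at least $d/4$, the standard bound for spherical caps gives, for fixed $z$,
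$$\mathbb P\big(|\langle u,z\rangle|>\eta\|z\|\big)\le2\exp(-d^{1/7}/8).\tag{12}$$

Let $u_1,\dots,u_J$ be orthonormal, with $u_j$ in the $x$-space for odd $j$ and in the $y$-space for even $j$. Write $s_j=\langle u_j,z\rangle$, and let $P_N$ be the orthogonal projection onto the span of $u_{N+1},\dots,u_J$. We start from a quadratic chain of the usual kind [3].

**Lemma 10.** *Let $a_x,a_y\in(0,1]$ and $\alpha>0$, and put $\|z\|_a^2=a_x\|x\|^2+a_y\|y\|^2$. Define $q\in(0,1)$ by $q^{-1}-q=1/\alpha$, set $\vartheta=\sqrt{1-q^2}/q$, and let*
$$f^\circ(z)=\frac{a_x}2\|x\|^2-\frac{a_y}2\|y\|^2-\alpha\vartheta\sqrt{a_x}\,s_1+\alpha\sqrt{a_xa_y}\sum_{j=1}^{J-1}(-1)^{j+1}s_js_{j+1}.$$
*Then $e^{-1/(2\alpha)}\le q\le e^{-1/(2\alpha+1)}$. Moreover, there is a point $z^\circ$ with*
$$\|z^\circ\|_a\le1,\qquad\|\nabla f^\circ(z^\circ)\|\le\alpha q^J,\qquad\|P_Nz^\circ\|_a^2=q^{2N}-q^{2J}\quad(0\le N<J).$$

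*Proof.* We have $\log(1/q)=\operatorname{arsinh}(1/(2\alpha))$, and $t/(1+t)\le\operatorname{arsinh}t\le t$ for $t\ge0$. This gives the bounds on $q$.

Let $\hat s_j=\sqrt{a_x}\,s_j$ for odd $j$ and $\hat s_j=\sqrt{a_y}\,s_j$ for even $j$. With $\hat s_0=\vartheta$ and $\hat s_{J+1}=0$,
$$(-1)^{j+1}\,\partial f^\circ/\partial\hat s_j=\hat s_j+\alpha(\hat s_{j+1}-\hat s_{j-1}).$$
Take $z^\circ$ in the span of the $u_j$, with $\hat s_j=\vartheta q^j$. The displayed expression vanishes for $j<J$. For $j=J$ its modulus is $\alpha\vartheta q^{J+1}\le\alpha q^J$. The norm claims are geometric sums. ∎

The next lemma smooths and truncates the classical example $st\log(s^2+t^2)$, whose pure second derivatives are bounded while its mixed derivative is not.

**Lemma 11.** *There is an absolute constant $C_0\ge1$ such that, for each $\beta\ge1$, some $\chi\in\mathcal C^\infty(\mathbb R^2)$ has the following properties.*

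*(a) $\chi=0$ on $[-\frac12,\frac12]^2$.*

*(b) $0\le\chi_{ss}\le C_0$, $\ 0\le-\chi_{tt}\le C_0$, and $|\chi_{st}|\le C_0\beta$.*

*(c) The function $E=\chi-\beta st$ satisfies $\|\nabla E(\xi)\|+\|\nabla^2E(\xi)\xi\|\le C_0e^\beta$ for all $\xi\in\mathbb R^2$.*

*Proof.* Fix a smooth $\zeta$ with $0\le\zeta(s)\le s^2$, equal to $0$ for $|s|\le1$ and to $s^2$ for $|s|\ge2$. Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(0)=0$ and $\phi=1$ on $[1,\infty)$. Put
$$Q=1+\zeta(s)+\zeta(t),\qquad g=\beta\,\phi(\beta^{-1}\log Q),\qquad\chi^0=st\,g .$$
Since $s^2+t^2\le9Q$, we have $\|\nabla g\|=\mathcal O(Q^{-1/2})$ and $\|\nabla^2g\|=\mathcal O(Q^{-1})$, uniformly in $\beta\ge1$.

Hence $\chi^0_{ss}=2tg_s+stg_{ss}$ is bounded in modulus by an absolute constant $C_1$. It vanishes unless $1\le|s|\le3e^{\beta/2}$. The same holds for $\chi^0_{tt}$, with $t$ in place of $s$. Also $|\chi^0_{st}|\le\beta+\mathcal O(1)$.

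Choose a smooth $H$ with $H(0)=H'(0)=0$ and $0\le H''\le C_1$, such that $H''=C_1$ for $1\le|s|\le3e^{\beta/2}$, and $H''=0$ for $|s|\le\frac12$ and for $|s|\ge4e^{\beta/2}$. Then
$$\chi=\chi^0+H(s)-H(t)$$
satisfies (a) and (b).

For (c), the function $st(g-\beta)$ is supported in the disk of radius $3e^{\beta/2}$. Its Hessian is $\mathcal O(\beta)$, and its gradient vanishes at the origin. In addition, $|H'(s)|+|sH''(s)|=\mathcal O(e^{\beta/2})$. The left side of (c) is thus $\mathcal O(\beta e^{\beta/2})=\mathcal O(e^\beta)$. ∎

**The instance.** We work in normalized coordinates, where $\mu_x,\mu_y\le1/2$ and $L_{yx}=\kappa_{yx}/\sqrt{\kappa_x\kappa_y}\ge1$. The rescaling $f\mapsto t^2f(\cdot/t)$ lets us assume $\Delta_0=1$. Then $\bar\kappa\le d^{1/20}$ and $\epsilon\ge d^{-1/20}$. Set
$$\beta=\min\{L_{yx},\tfrac1{10}\log d\},\quad J=\lceil d^{1/10}\rceil,\quad a_x=\tfrac54\mu_x,\quad a_y=\tfrac54\mu_y,\quad\alpha=\frac{\beta}{8C_0\sqrt{a_xa_y}} .$$
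For large $d$ we have $\beta\ge1$. Define
$$\Psi(z)=\sum_{j=1}^{J-1}(-1)^{j+1}\chi(s_j,s_{j+1}),\qquad\ell(z)=3\eta\sqrt{1+\|z\|^2},$$
$$f(z)=\frac{a_x}2\|x\|^2-\frac{a_y}2\|y\|^2-\alpha\vartheta\sqrt{a_x}\,s_1+\frac{\ell(z)^2}{8C_0}\,\Psi\Big(\frac z{\ell(z)}\Big).$$
The factor $\ell(z)$ widens the flat region of each link as $\|z\|$ grows, so that distant queries do not reveal the chain.

**Membership in the class.** Every link has one primal and one dual argument, and every $s_j$ occurs in at most two links. By Lemma 11(b),
$$0\preceq\nabla^2_{xx}\Psi\preceq2C_0I,\qquad0\preceq-\nabla^2_{yy}\Psi\preceq2C_0I,\qquad\|\nabla^2_{yx}\Psi\|\le2C_0\beta.\tag{13}$$
Write $\Psi=\beta\sum_j(-1)^{j+1}s_js_{j+1}+\mathcal E$, and let $\Gamma=C_0Je^\beta$. By Lemma 11(c) and $\mathcal E(0)=0$,
$$\|\nabla\mathcal E(\xi)\|+\|\nabla^2\mathcal E(\xi)\xi\|\le\Gamma,\qquad|\mathcal E(\xi)|\le\Gamma\|\xi\| .$$
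The quadratic part of $\Psi$ is unchanged by the rescaling with $\ell$. Therefore
$$f(z)=f^\circ(z)+\frac{\mathcal G(z,\ell(z))}{8C_0},\qquad\mathcal G(z,\ell)\triangleq\ell^2\mathcal E(z/\ell).$$
With $\xi=z/\ell$, the partial derivatives of $\mathcal G$ are
$$\nabla_z\mathcal G=\ell\,\nabla\mathcal E,\qquad\nabla_z^2\mathcal G=\nabla^2\mathcal E,\qquad\mathcal G_\ell=\ell\,(2\mathcal E-\langle\xi,\nabla\mathcal E\rangle),$$
$$\nabla_z\mathcal G_\ell=\nabla\mathcal E-\nabla^2\mathcal E\,\xi,\qquad\mathcal G_{\ell\ell}=2\mathcal E-2\langle\xi,\nabla\mathcal E\rangle+\xi^\top\nabla^2\mathcal E\,\xi ,$$
where $\mathcal E$ and its derivatives are evaluated at $\xi$. The last three are bounded by $3\Gamma\|z\|$, $\Gamma$ and $5\Gamma\|\xi\|$, respectively. We also have
$$\|\xi\|\le\frac1{3\eta},\qquad\|\nabla\ell\|\le3\eta,\qquad\|\nabla^2\ell\|\le\frac{3\eta}{\sqrt{1+\|z\|^2}} .$$
By the chain rule, the Hessian of $z\mapsto\mathcal G(z,\ell(z))$ is within $30\Gamma\eta$ of $\nabla^2\mathcal E(\xi)$. Its gradient has norm at most $12\Gamma\eta\sqrt{1+\|z\|^2}$.

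Put $\varepsilon_0=4Je^\beta\eta\le8d^{-1/5}$. We have shown that
$$\Big\|\nabla^2f(z)-\mathrm{diag}(a_xI,-a_yI)-\frac{\nabla^2\Psi(\xi)}{8C_0}\Big\|\le\varepsilon_0,\qquad\|\nabla f(z)-\nabla f^\circ(z)\|\le\varepsilon_0\sqrt{1+\|z\|^2}.\tag{14}$$
For large $d$, $\varepsilon_0\le1/(4\bar\kappa)$. Then (13) and (14) give
$$\mu_xI\preceq\nabla^2_{xx}f\preceq\big(\tfrac32\mu_x+\tfrac14\big)I\preceq I,$$
and likewise for $-\nabla_{yy}^2f$. They also give $\|\nabla^2_{yx}f\|\le\beta/4+1/8\le L_{yx}$.

Since $\alpha\le d^{1/20}\log d$, the number $q^J$ is smaller than every fixed power of $1/d$ for large $d$. Using (4), (14) and $\|z^\circ\|^2\le\bar\kappa$, we get
$$\|z_*-z^\circ\|\le\bar\kappa\,\|\nabla f(z^\circ)\|\le\bar\kappa\big(\alpha q^J+\varepsilon_0\sqrt{1+\bar\kappa}\big)=\mathcal O(d^{-1/8})=o(\sqrt\epsilon).\tag{15}$$
In particular $\mathcal D(0)=\frac45\|z_*\|_a^2\le1$, so $f$ is admissible.

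**One direction per round.** Draw the odd and the even $u_j$ as independent uniformly random orthonormal frames. We may assume $N<J$, because $J\ge\alpha\log(1/\epsilon)$ for large $d$ and the theorem is otherwise immediate. Treat the output $\hat z$ as the only query of round $N+1$.

Let $f^{(k)}$ be $f$ with the links $j\ge k$ deleted from $\Psi$. It depends only on $u_1,\dots,u_k$. Consider the auxiliary execution in which round $k$ is answered using $f^{(k)}$. Its round-$k$ queries depend only on the algorithm's seed and on $u_1,\dots,u_{k-1}$. Given these, each $u_j$ with $j\ge k$ is uniform on the sphere of a subspace of dimension at least $d/4$.

By (12) and a union bound over at most $J^2\exp(d^{1/10})$ events, with probability $1-o(1)$ we have
$$|\langle u_j,z\rangle|\le\eta\|z\|\quad\text{for every }k,\text{ every query }z\text{ of round }k,\text{ and every }j\ge k.\tag{16}$$
At such a query, $|s_j|/\ell(z)\le1/3$ for all $j\ge k$. By Lemma 11(a), $f=f^{(k)}$ in a neighborhood of $z$. By induction on $k$, the auxiliary and the true executions coincide on the event (16).

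The algorithm succeeds with probability at least $1/2$. For large $d$, some outcome therefore satisfies both (16) and $\mathcal D(\hat z)\le\epsilon$. For that outcome $\|\hat z\|\le2\sqrt{\bar\kappa}$, so
$$\|P_N\hat z\|_a\le2\eta\sqrt{J\bar\kappa}=o(\sqrt\epsilon).$$
Together with (15), this gives
$$\sqrt{q^{2N}-q^{2J}}=\|P_Nz^\circ\|_a\le\|\hat z-z_*\|_a+o(\sqrt\epsilon)\le\big(\sqrt{5/4}+o(1)\big)\sqrt\epsilon .$$
Hence $e^{-N/\alpha}\le q^{2N}\le2\epsilon$. Since $\epsilon\le1/4$,
$$N\ge\frac\alpha2\log\frac1\epsilon=\frac{\beta\sqrt{\kappa_x\kappa_y}}{20C_0}\log\frac1\epsilon ,$$
which is the claimed bound. ∎

### 6.7 Proof of Theorem 9

We use the extension theorem of Wells [24]. Finitely many triples $(z_i,f_i,g_i)$ are the points, values and gradients of some function on $\mathbb R^d$ with $L$-Lipschitz gradient, provided that for all $i,j$,
$$f_j\le f_i+\tfrac12\langle g_i+g_j,z_j-z_i\rangle+\tfrac L4\|z_i-z_j\|^2-\tfrac1{4L}\|g_i-g_j\|^2 .$$
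If the data come from a quadratic function, then $f_j-f_i=\frac12\langle g_i+g_j,z_j-z_i\rangle$. The condition then reduces to $\|g_i-g_j\|\le L\|z_i-z_j\|$.

Let $N\le\alpha/10$ be the number of rounds. Use Lemma 10 with $a_x=a_y=1$ and $J=\lceil(2\alpha+1)\log d\rceil$, so that $q^J\le1/d$. Treat the output as round $N+1$, and regard later rounds as empty. Let $\mathcal Q_k$ consist of the origin and all queries of rounds $1,\dots,k$.

**The adversary.** For $k=1,\dots,J$, once the queries of round $k$ have been submitted, proceed as follows.

1. Choose a unit vector $u_k$ in the appropriate block, orthogonal to the earlier ones, such that
$$|\langle u_k,z-z'\rangle|\le\eta\|z-z'\|\qquad\text{for all }z,z'\in\mathcal Q_k .$$
It exists for large $d$, by (12) and a union bound over the pairs.

2. If $k\ge2$, observe that the gradient of $\alpha s_{k-1}s_k$ is $2\alpha\eta$-Lipschitz on the finite set $\mathcal Q_{k-1}$. By Wells' theorem, choose a function $E_{k-1}$ with globally $2\alpha\eta$-Lipschitz gradient that has the same values and gradients as $\alpha s_{k-1}s_k$ on $\mathcal Q_{k-1}$.

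3. Answer the round using
$$f^{(k)}=\tfrac12\|x\|^2-\tfrac12\|y\|^2-\alpha\vartheta s_1+\sum_{j=1}^{k-1}(-1)^{j+1}\big(\alpha s_js_{j+1}-E_j\big).$$

Set $f=f^{(J)}$. Every summand with $j\ge k$ has zero value and zero gradient on $\mathcal Q_j\supseteq\mathcal Q_k$. All answers are therefore those of $f$. Since the algorithm is deterministic, this is its execution on $f$.

**The error.** The gradient of $f-f^\circ$ vanishes at the origin, and its Lipschitz constant is at most
$$2J\alpha\eta=\mathcal O(d^{2/5-3/7}\log d)=o(1).$$
For large $d$, the function $f$ thus has the stated block constants, and $L_{yx}\le2\alpha+o(1)\le3\alpha$.

Also $\|\nabla f(z^\circ)\|=o(1)$, so strong monotonicity gives $\|z_*-z^\circ\|=o(1)$. Hence $\mathcal D(0)\le\frac23+o(1)\le1$.

Finally, $|\langle u_j,\hat z\rangle|\le\eta\|\hat z\|$ for $j>N$, because $0,\hat z\in\mathcal Q_j$. If $\|\hat z\|\le2$, then
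$$\|\hat z-z^\circ\|\ge\sqrt{q^{2N}-q^{2J}}-2\eta\sqrt J\ge e^{-1/20}-o(1).$$
If $\|\hat z\|>2$, then $\|\hat z-z^\circ\|\ge1$. In both cases, for large $d$,
$$\mathcal D(\hat z)\ge\tfrac23e^{-1/10}-o(1)>\tfrac12 .\qquad∎$$
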